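# Sample size thresholds for local solutions of simulated mixed logit problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed mixed logit model, Bastin, Cirillo and Toint showed that Monte Carlo estimation remains valid when the simulated log-likelihood is only maximized locally. We show that local solutions can require far more draws than global ones, and we determine how many. We consider $I$ individuals making $T$ choices each, linear utilities with $d$ normal coefficients, $R$ independent draws per individual, and a compact feasible set. We assume bounded attributes and bounded, nondegenerate individual estimates, and let $T\to\infty$ with $R/(T^{d/2}\ln T)\to\infty$ and $IR$ at most polynomial in $T$. The true log-likelihood is then strongly concave in suitable coordinates, and global solutions converge in probability to its maximizer. All local solutions do so if and only if $IR/(T^{1+d/2}\ln T)\to\infty$. If this ratio tends to zero, they become dense in the feasible set. The simulated problem has a single critical point, with probability tending to one, if and only if $IR/T^{2+d/2}\to\infty$. At the first threshold, and at polynomial rates between the two, we locate the local solutions with explicit constants.

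## 1. Introduction

Mixed logit models are usually estimated by replacing each choice probability with an average over random draws and applying a local optimization method. Bastin, Cirillo and Toint [1] justified this practice. For a fixed data set, they proved that limit points of first-order critical points of the sample average approximations (SAA) are almost surely critical for the true problem. They also estimated the bias and variance of the simulated log-likelihood, and suggested that concavity of the true one might turn these estimates into bounds on the parameters. Their theory does not say whether a sample large enough for global solutions is also large enough for local ones.

To our knowledge, later work does not settle this question. The rate conditions of Lee [12], Griebel, Heiss, Oettershagen and Weiser [8] and Chérief-Abdellatif, Douc, Doucet and Marival [5] concern global maximizers in a fixed model. Stringer and Bilodeau [17] show that a fixed integration rule loses its accuracy as the number of observations per individual grows, which is a statement about function values. Mei, Bai and Montanari [14] and Bruins, Duffy, Keane and Smith [4] give sufficient conditions for the critical points of a sampled objective to behave well. Jin, Liu, Ge and Jordan [10] design algorithms for approximations that are uniformly accurate but rough. Wang, Díaz and Jiang [18] find spurious local solutions near the saddle points of a nonsmooth problem.

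Our first aim is to obtain necessary and sufficient conditions for the mixed logit model with $T$ repeated choices [15]. We assume that the data are bounded and nondegenerate, that $R/(T^{d/2}\ln T)\to\infty$, and that $IR$ is polynomially bounded. The population size $I$ may be fixed or may grow. In this setting we prove the following.

| Property of the SAA problem (in probability) | Condition |
|---|---|
| Global solutions converge | no further condition |
| All local solutions converge | if and only if $IR/(T^{1+d/2}\ln T)\to\infty$ |
| There is a single critical point | if and only if $IR/T^{2+d/2}\to\infty$ |

For fixed $I$, which is the main setting of [1], the second property thus needs $T$ times as many draws as suffice for the first. Our second aim is to locate the spurious solutions. Their position is governed by an explicit convex body. It is an ellipsoid when $I\to\infty$, and is defined by one constraint for each subset of individuals when $I$ is fixed.

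The closest mathematical work concerns kernel density estimators, because each simulated probability resembles such an estimator with bandwidth $T^{-1/2}$. For a single estimator, the corresponding scales appear in Silverman's condition for uniform consistency of derivatives [16]. They also appear in the expected numbers of modes computed by Mammen [13], Konakov and Mammen [11] and Geshkovski, Rigollet and Sun [7]. Limit sets for local empirical processes go back at least to Deheuvels and Mason [6]. Here the objective averages the logarithms of up to polynomially many such estimators, each oscillating along a different projection of the parameter space, and we need the positions of its maximizers with high probability. We borrow the truncated second moment method from minimax testing [9]. Constraints indexed by subsets arise for a similar reason in the random energy model of Bolthausen and Kistler [2].

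Section 2 describes the problem and our assumptions. Section 3 establishes the first threshold and Section 4 the second. Section 5 relates them to the error estimates of [1] and gives examples. Section 6 discusses the limits of the analysis.

## 2. Mixed logit estimation with repeated choices

### 2.1. The true and simulated problems

In situation $t=1,\dots,T$, individual $i$ chooses alternative $j_{it}$ from a finite set with attributes $x_{itj}\in\mathbb R^d$. Given a taste vector $\beta$, these choices have probability

$$
L_i(\beta)=\prod_{t=1}^T\frac{\exp(\beta^\top x_{itj_{it}})}{\sum_j\exp(\beta^\top x_{itj})}.
$$

This is a logit probability on the set of choice sequences, so the model belongs to the class studied in [1].

We write $\beta=A^{-1}(\gamma-v)$, where $\gamma$ has the standard normal density $\varphi$ on $\mathbb R^d$. The parameter is $\theta=(v,A)\in\mathbb R^m$. The matrix $A$ has a positive diagonal, and ranges either over diagonal matrices (independent coefficients) or over lower triangular matrices (correlated coefficients). This is a smooth change of the usual coordinates, so it does not affect local solutions.

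Given draws $\gamma_{ir}$, let

$$
P_i(\theta)=E\big[L_i(A^{-1}(\gamma-v))\big],\qquad SP_i(\theta)=\frac1R\sum_{r=1}^R L_i(A^{-1}(\gamma_{ir}-v)).
$$

The true and SAA problems on a feasible set $S$ are

$$
\max_{\theta\in S}LL(\theta)=\frac1I\sum_{i=1}^I\ln P_i(\theta), \tag{2.1}
$$

$$
\max_{\theta\in S}SLL(\theta)=\frac1I\sum_{i=1}^I\ln SP_i(\theta). \tag{2.2}
$$

Let $\mathcal C_T$ be the set of first-order critical points of (2.2), that is, of points $\theta\in S$ with $\langle\nabla SLL(\theta),\theta'-\theta\rangle\le0$ for all $\theta'\in S$. Let $\mathcal M_T$ be the set of interior points at which $SLL$ has zero gradient and negative definite Hessian. For convex $S$, the set of local solutions lies between $\mathcal M_T$ and $\mathcal C_T$.

### 2.2. Assumptions and notation

We fix $d$ and $S$, and let $T\to\infty$ along any sequence. The integers $I$ and $R$ and the data may depend on $T$. The data are deterministic, and probabilities refer to the draws.

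**A.0** The $\gamma_{ir}$ are independent standard normal vectors.

**A.1** The attributes are bounded. Each $L_i$ has a maximizer $b_i$, the $b_i$ are bounded, and the eigenvalues of $H_i=-T^{-1}\nabla^2\ln L_i(b_i)$ are bounded away from zero. These bounds are uniform in $i$ and $T$.

Define the $d\times m$ matrix $M_i$ by $M_i\theta=v+Ab_i$.

**A.2** One of the following holds.

- **(a)** $I$ is fixed and each $(b_i,H_i)$ converges. For every set $J$ of individuals, the matrix $M_J$ obtained by stacking the $M_i$, $i\in J$, has the same rank $\operatorname{rk}(J)$ for all large $T$ and in the limit. Moreover $\operatorname{rk}(\{1,\dots,I\})=m$.
- **(b)** $I\to\infty$, and the empirical distribution of the $(b_i,H_i)$ converges weakly to a law whose $b$-marginal gives zero mass to every affine hyperplane.

The rank conditions in (a) hold for almost every limit of $(b_1,\dots,b_I)$ when $I\ge d+1$, since the ranks are maximal outside a proper algebraic subset.

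In both cases, let $\nu$ be the limiting empirical distribution of the $b_i$, and set

$$
\ell(\theta)=\ln\det A-\frac12\int|v+Ab|^2\,\nu(db).
$$

By **A.2**, the integral is a positive definite quadratic form in $\theta$. Hence $\ell$ is strongly concave and has a unique maximizer $\theta^*$.

**A.3** $S$ is a compact convex set of admissible parameters, with $\theta^*$ in its interior.

We use the quantities

$$
h=T^{-1/2},\qquad \lambda=Rh^d,\qquad n=I\lambda=\frac{IR}{T^{d/2}},\qquad w=\sqrt{\frac{\ln T}{n}},\qquad a=\frac wh .
$$

Up to constants, $h$ is the width of the peak of $L_i$, $\lambda$ is the number of draws falling in it, and $n$ is the number of such draws over the population. The random errors in $SLL$ and in its gradient will be of uniform order at most $w$ and $a$, respectively.

**A.4** $\lambda/\ln T\to\infty$, and $IR$ is bounded by a fixed power of $T$.

In particular $w\to0$. The letters $C$ and $c$ denote positive constants independent of $T$, $i$ and $\theta$, and terms $o(1)$ are uniform in $i$ and $\theta$. We write w.h.p. for "with probability tending to one", and $D=h\nabla_\theta$ for the rescaled derivative.

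We need two classical inequalities for independent centred variables $Z_1,\dots,Z_N$ (see [3]).

- *Bernstein.* If $|Z_j|\le b$ and $\sum EZ_j^2\le\sigma^2$, then $P[|\sum Z_j|>x]\le2\exp(-c\min(x^2/\sigma^2,x/b))$. If the $Z_j$ only have uniformly exponential tails, the same bound holds with $b=C$ and $\sigma^2=CN$.
- *Marcinkiewicz–Zygmund.* For $p\ge2$, $\|\sum Z_j\|_p\le C_p\sqrt N\max_j\|Z_j\|_p$.

## 3. First-order convergence

### 3.1. The simulation error

The estimates of this subsection also hold on a slightly larger compact convex set, which we use when a small ball extends outside $S$. Define

$$
k_i(\theta,\gamma)=h^d\,\frac{L_i(A^{-1}(\gamma-v))}{P_i(\theta)},
$$

so that $Ek_i=h^d$ and $E[D^jk_i]=0$ for $j\ge1$. With $Q_i=A^{-\top}H_iA^{-1}$, define also

$$
s_i(\theta)=\frac{(\det Q_i)^{1/2}}{(4\pi)^{d/2}\varphi(M_i\theta)},\qquad V_i(\theta)=\tfrac12\,s_i(\theta)\,M_i^\top Q_iM_i .
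$$

**Lemma 3.1.** *Assume that **A.1–A.3** hold.*

*(i) Up to an additive constant depending on $T$, $LL$ converges to $\ell$ uniformly on $S$, together with each of its derivatives.*

*(ii) We have $k_i(\theta,\gamma)=q_i(\theta,u)$ with $u=(\gamma-M_i\theta)/h$, where $q_i$ and each of its partial derivatives are bounded by $Ce^{-c|u|}$. The same bound holds for each $D^jk_i$.*

*(iii) We have*

$$
\begin{aligned}
h^{-d}E[k_i^2]&=s_i+o(1), & h^{-d}E[Dk_i\,Dk_i^\top]&=V_i+o(1), & h^{-d}E[k_i\,D^2k_i]&=-V_i+o(1),\\
h^{-d}E[k_i\,Dk_i]&=o(1), & h^{-d}E[Dk_i\otimes D^2k_i]&=o(1).
\end{aligned}
$$

*Proof.* Let $f_i=-T^{-1}\ln L_i$. Its derivatives of order at least two are averages of cumulants of bounded vectors, and are therefore bounded. By **A.1** and convexity,

$$
f_i(b_i+x)-f_i(b_i)\ge c\min(|x|^2,|x|).
$$

Thus $e_i(u)=L_i(b_i+hu)/L_i(b_i)$ is at most $Ce^{-c|u|}$. The gradient of $\ln e_i$ is $O(|u|)$ and its higher derivatives are bounded, so each derivative of $e_i$ obeys a bound of the same form. By Taylor's theorem, $e_i(u)-\exp(-u^\top H_iu/2)$ and its first two derivatives tend to zero uniformly on bounded sets.

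Let $\pi_\theta(\beta)=\det A\,\varphi(v+A\beta)$ be the density of $\beta$. Then $P_i=L_i(b_i)h^d\bar P_i$, where

$$
\bar P_i(\theta)=\int e_i(u)\pi_\theta(b_i+hu)\,du=(2\pi)^{d/2}(\det H_i)^{-1/2}\pi_\theta(b_i)+o(1).
$$

By dominated convergence, this expansion also holds for each derivative in $\theta$. Taking logarithms and averaging gives (i).

Statement (ii) holds with $q_i(\theta,u)=e_i(A^{-1}u)/\bar P_i(\theta)$, since $D$ acts on $q_i$ as $h\nabla_\theta-M_i^\top\nabla_u$.

Finally, let $\bar q_i$ be the centred normal density with covariance $Q_i^{-1}$, divided by $\varphi(M_i\theta)$. For bounded $u$, the functions $k_i$, $Dk_i$ and $D^2k_i$ differ by $o(1)$ from $\bar q_i$, $-M_i^\top\nabla\bar q_i$ and $M_i^\top\nabla^2\bar q_iM_i$. Substitute $\gamma=M_i\theta+hu$ in the expectations of (iii). The last two limits vanish by parity. The others follow from

$$
\varphi(M_i\theta)\!\int\bar q_i^2=s_i,\qquad \varphi(M_i\theta)\!\int\nabla\bar q_i\nabla\bar q_i^\top=-\varphi(M_i\theta)\!\int\bar q_i\nabla^2\bar q_i=\tfrac12s_iQ_i .\qquad\square
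$$

When $I$ is large, the bias due to the logarithm can exceed the random error, so it cannot be treated as a remainder. We show instead that it is smooth. Let

$$
\delta_i=\frac{SP_i}{P_i}-1=\frac1\lambda\sum_{r=1}^R\big(k_i(\theta,\gamma_{ir})-h^d\big).
$$

Choose a smooth, compactly supported function $\chi$ equal to $\ln(1+x)$ for $|x|\le\frac12$, and put $\psi(x)=\chi(x)-x$. Define

$$
F=LL+\frac1I\sum_iE\chi(\delta_i),\qquad X=\frac1I\sum_i\delta_i,\qquad Y=\frac1I\sum_i\big(\psi(\delta_i)-E\psi(\delta_i)\big).
$$

**Lemma 3.2.** *Assume that **A.0–A.4** hold.*

*(i) We have $|F-LL|\le C/\lambda$, and the derivatives of $F-LL$ up to order three tend to zero uniformly on $S$.*

*(ii) W.h.p., on all of $S$ and for $0\le j\le3$,*

$$
SLL=F+X+Y,\qquad |D^jX|\le Cw,\qquad |D^jY|\le o(1)\,w .
$$

*(iii) Let $p=m+1$ and $0\le j\le2$. Uniformly over balls $\mathcal B$ of radius $h$ centred in $S$,*

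$$
\Big\|\sup_{\mathcal B}|D^jX|\Big\|_p\le Cn^{-1/2},\qquad \Big\|\sup_{\mathcal B}|D^jY|\Big\|_p=o(n^{-1/2}).
$$

*Proof.* By Lemma 3.1, each $D^jk_i$ is bounded and has second moment $O(h^d)$. Put $U_i=\max_{j\le3}|D^j\delta_i|$. At any fixed $\theta$, Bernstein's inequality gives

$$
P[U_i>x]\le Ce^{-c\lambda\min(x,x^2)},\qquad P[|D^jX|>x]\le Ce^{-cn\min(x,x^2)}. \tag{3.1}
$$

Since $\psi(0)=\psi'(0)=0$ and $\psi''$, $\psi'''$ are bounded,

$$
|\psi(\delta_i)|\le C\delta_i^2,\qquad |D^j\psi(\delta_i)|\le C(U_i^2+U_i^3)\quad(j\le3). \tag{3.2}
$$

We first prove (i). We have $|E\chi(\delta_i)|=|E\psi(\delta_i)|\le C/\lambda$. To bound the derivatives, we integrate over $\beta$ instead of $\gamma$. The characteristic function of $\delta_i$ is $e^{-\mathrm it}\Phi(t,\theta)^R$, where

$$
\Phi(t,\theta)=1+h^d\int\Big[\exp\Big(\frac{\mathrm it\,e_i(u)}{\lambda\bar P_i(\theta)}\Big)-1\Big]\pi_\theta(b_i+hu)\,du .
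$$

Here $|\Phi|\le1$. Since $e_i/\lambda\le1$ and $h^d/\lambda=1/R$, we also have $|\nabla_\theta^j\Phi|\le C(1+|t|)^j/R$ for $1\le j\le4$. When $\Phi^R$ is differentiated, each factor $R$ comes with a derivative of $\Phi$. Hence $|\nabla^j_\theta(\Phi^R)|\le C(1+|t|)^j$.

The Fourier transform of $\chi$ decays rapidly, so Fourier inversion shows that the derivatives of $E\chi(\delta_i)$ up to order four are bounded. As $F-LL\to0$ uniformly, the Arzelà–Ascoli theorem gives (i).

We turn to (ii). The derivatives of $\delta_i$, $X$ and $Y$ up to order four are deterministically bounded by a power of $T$, and so is $1/w$. It therefore suffices to prove the bounds on a grid with polynomially many points. By a union bound, it is enough to prove them at one point, with failure probability below any prescribed power of $1/T$.

The bound on $D^jX$ follows from (3.1). So does $\max_iU_i\le\frac14$, because $Ie^{-c\lambda}$ is smaller than every power of $1/T$. This gives $|\delta_i|\le\frac12$ on $S$, and hence $SLL=F+X+Y$.

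For $Y$, let $\zeta_i=D^j\psi(\delta_i)\mathbf 1_{\{U_i\le1\}}$. By (3.1) and (3.2), $\lambda\zeta_i$ has uniformly exponential tails, and the truncation changes the mean by $O(e^{-c\lambda})=o(w)$. With the required probability, Bernstein's inequality gives

$$
\Big|\frac1I\sum_i(\zeta_i-E\zeta_i)\Big|\le\frac C\lambda\Big(\sqrt{\frac{\ln T}I}+\frac{\ln T}I\Big)=C(w\lambda^{-1/2}+w^2)=o(w).
$$

For (iii), the Marcinkiewicz–Zygmund inequality, (3.1) and (3.2) give, for $j\le3$,

$$
\|D^jX(\theta)\|_p\le Cn^{-1/2},\qquad \|D^jY(\theta)\|_p\le C(n\lambda)^{-1/2}.
$$

Rescale $\mathcal B$ to the unit ball, apply Morrey's inequality $\sup|f|^p\le C\int(|f|^p+|\nabla f|^p)$, valid for $p>m$, and take expectations. $\square$

For large $T$, both $LL$ and $F$ are thus strongly concave on $S$, with a modulus independent of $T$. Their maximizers, denoted $\theta_T^{\rm ML}$ and $\bar\theta_T$, are interior and converge to $\theta^*$.

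**Theorem 3.1 (Global solutions).** *Assume that **A.0–A.4** hold. Then w.h.p. $\sup_S|SLL-LL|\le C(\lambda^{-1}+w)$, and every global solution $\hat\theta$ of (2.2) satisfies*

$$
|\hat\theta-\theta_T^{\rm ML}|^2\le C(\lambda^{-1}+w).
$$

*Proof.* The first bound follows from Lemma 3.2. The second follows from $c|\hat\theta-\theta_T^{\rm ML}|^2\le LL(\theta_T^{\rm ML})-LL(\hat\theta)\le2\sup_S|SLL-LL|$. $\square$

### 3.2. The range of the gradient error

To treat both cases of **A.2** together, we divide the individuals into groups $\mathcal G_l$. In case (a), each individual forms a group. In case (b), there is a single group, and for the only nonempty set $J$ of groups we let $M_J$ be the identity and $\operatorname{rk}(J)=m$. Define

$$
W_l(\theta)=\lim_{T\to\infty}\frac1I\sum_{i\in\mathcal G_l}V_i(\theta),\qquad W=\sum_lW_l .
$$

By **A.1** and **A.2**, these limits are uniform and smooth in $\theta$, and $W$ is positive definite. Our results are expressed through the set

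$$
K(\theta)=\Big\{\sum_lW_l(\theta)\xi_l\ :\ \xi_l\in\mathbb R^m,\ \ \sum_{l\in J}\xi_l^\top W_l(\theta)\xi_l\le\operatorname{rk}(J)\ \text{ for all }J\ne\emptyset\Big\}. \tag{3.3}
$$

It is compact, convex and symmetric. Taking all $\xi_l$ equal shows that it contains a ball around the origin, with radius independent of $\theta$. In case (b), it is the ellipsoid $\{z:z^\top W^{-1}z\le m\}$.

The next lemma confines the gradient error to a multiple of $K$. The one after it shows that every interior value can create a local solution.

**Lemma 3.3.** *Assume that **A.0–A.4** hold. Let $0<s\le1$, and let $S_T\subset S$ be deterministic sets of diameter at most $h^{1-s+o(1)}$. Then, for every neighbourhood of the compact set*

$$
\{(\theta,z):\theta\in S,\ z\in\sqrt s\,K(\theta)\},
$$

*w.h.p. all the points $(\theta,DX(\theta)/w)$ with $\theta\in S_T$ lie in that neighbourhood.*

*Proof.* Let $z_l(\theta)=(nw)^{-1}\sum_{i\in\mathcal G_l}\sum_rDk_i(\theta,\gamma_{ir})$, so that $DX/w=\sum_lz_l$. Fix $J$ and vectors $\xi_l$, and put

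$$
\Psi(\theta)=\sum_{l\in J}\big(2\xi_l^\top z_l(\theta)-\xi_l^\top W_l(\theta)\xi_l\big).
$$

Since $Dk_i$ is bounded and centred, and $w\to0$, Lemma 3.1 gives

$$
\ln E\exp(w\xi_l^\top Dk_i)=\tfrac12w^2h^d\big(\xi_l^\top V_i\xi_l+o(1)\big).
$$

Summing over the draws and using $nw^2=\ln T$, we obtain $E[h^{-\Psi(\theta)}]=h^{o(1)}$. Hence

$$
P[\Psi(\theta)>x]\le h^{x+o(1)}. \tag{3.4}
$$

We claim that w.h.p., for $l\in J$ and $\theta,\theta'\in S$,

$$
|z_l(\theta)|\le C,\qquad |z_l(\theta)-z_l(\theta')|\le C\big(h^{-1}|M_J(\theta-\theta')|+|\theta-\theta'|\big). \tag{3.5}
$$

In case (b), this follows from Lemma 3.2(ii). In case (a), the argument used there for $X$ bounds $z_l$ and $Dz_l$. It also bounds the unscaled derivatives of $z_l$ along an orthonormal basis of $\ker M_l$, because these leave the variable $u$ of Lemma 3.1 fixed and produce no factor $1/h$. Now $\theta-\theta'$ is the sum of $(M_l(\theta-\theta'),0)$ and a vector of $\ker M_l$ of norm $O(|\theta-\theta'|)$. Integrating along the segment from $\theta'$ to $\theta$ gives (3.5).

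Fix $\eta>0$. Partition $S_T$ into pieces on which $\theta$ varies by at most $\eta$ and $M_J\theta$ by at most $\eta h$. Since $M_J$ has rank $\operatorname{rk}(J)$, at most $h^{-s\operatorname{rk}(J)+o(1)}$ pieces are needed. Apply (3.4) with $x=s\operatorname{rk}(J)+\eta$ at one point of each piece, and then use (3.5). We obtain, w.h.p.,

$$
\sup_{S_T}\Psi\le s\operatorname{rk}(J)+C\eta . \tag{3.6}
$$

The supremum of $2\xi^\top z-\xi^\top W_l\xi$ over $\xi$ equals $\bar\xi^\top W_l\bar\xi$ if $z=W_l\bar\xi$, and is infinite if $z$ is not in the range of $W_l$. Consider the tuples $(\theta,(z_l))$ that satisfy $\Psi\le s\operatorname{rk}(J)$ for all $J$ and all $(\xi_l)$. They form a compact set, whose image under $(\theta,(z_l))\mapsto(\theta,\sum z_l)$ is the set in the statement.

By compactness, finitely many of these inequalities, relaxed by a small enough margin, confine the tuples with $|z_l|\le C$ to any given neighbourhood of that compact set. Applying (3.6) to each of them completes the proof. $\square$

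**Lemma 3.4.** *Assume that **A.0–A.4** hold and that $n\le T^2$. Let $0<s\le1$. Let $\mathcal B_T$ be deterministic balls whose centres converge to an interior point $\theta_0$ of $S$, and whose radii satisfy $\rho\to0$ and $\rho=h^{1-s+o(1)}$. Suppose that*

$$
\sup_{\mathcal B_T}|a^{-1}\nabla F-z|\to0\quad\text{for some } z\in\operatorname{int}\big(\sqrt s\,K(\theta_0)\big).
$$

*Then w.h.p. $\mathcal B_T$ contains a point of $\mathcal M_T$.*

*Proof.* We modify the law of the draws so as to create the desired gradient and curvature at a randomly chosen point. We then show that the modified law is asymptotically indistinguishable from the original one.

*Step 1: the modified law.* Write $W_l$ for $W_l(\theta_0)$. By assumption, there are vectors $\xi_l$ and numbers $x_l$ such that

$$
\sum_lW_l\xi_l=-z,\qquad \xi_l^\top W_l\xi_l<x_l,\qquad \sum_{l\in J}x_l<s\operatorname{rk}(J)\quad(J\neq\emptyset). \tag{3.7}
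$$

Let $\Gamma$ be the set of points of $h\mathbb Z^m$ within $\rho/2$ of the centre of $\mathcal B_T$. For $\theta\in\Gamma$ and $i\in\mathcal G_l$, set

$$
g_{i\theta}(\gamma)=\xi_l^\top Dk_i(\theta,\gamma)+\varepsilon\big(k_i(\theta,\gamma)-h^d\big),
$$

where $\varepsilon>0$ is fixed below. This function is bounded and centred. Let $\mathbb Q_\theta$ be the law under which the draws are independent and $\gamma_{ir}$ has density $(1+wg_{i\theta})\varphi$. Its likelihood ratio is $\prod_l\Lambda_{l\theta}$, where

$$
\Lambda_{l\theta}=\prod_{i\in\mathcal G_l}\prod_r\big(1+wg_{i\theta}(\gamma_{ir})\big).
$$

By Lemma 3.1(iii), the $\mathbb Q_\theta$-means of $DX(\theta)/w$ and $D^2X(\theta)/w$ are $-z+o(1)$ and $-\varepsilon W+o(1)$. Their variances are $O(1/\ln T)$. For $\eta>0$, let $\mathcal E$ be the event that some $\theta\in\Gamma$ satisfies

$$
|DX(\theta)/w+z|\le\eta,\qquad D^2X(\theta)/w\preceq-\tfrac12\varepsilon W . \tag{3.8}
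$$

Chebyshev's inequality gives $\min_{\theta\in\Gamma}\mathbb Q_\theta[\mathcal E]\to1$.

Under $\mathbb Q_\theta$, the variable $\ln\Lambda_{l\theta}$ has variance $O(\ln T)$ and mean

$$
\big(\tfrac12+o(1)\big)Rw^2\sum_{i\in\mathcal G_l}Eg_{i\theta}^2\le\big(\xi_l^\top W_l\xi_l+C\varepsilon^2+o(1)\big)\ln(1/h).
$$

Fix $\varepsilon$ so that $\xi_l^\top W_l\xi_l+C\varepsilon^2<x_l$ for all $l$, and define

$$
\tilde\Lambda_\theta=\prod_l\Lambda_{l\theta}\mathbf 1_{\{\Lambda_{l\theta}\le h^{-x_l}\}},\qquad \bar\Lambda=\frac1{|\Gamma|}\sum_{\theta\in\Gamma}\tilde\Lambda_\theta .
$$

Chebyshev's inequality under $\mathbb Q_\theta$ gives $E\bar\Lambda\to1$.

*Step 2: the second moment.* We show that $E\bar\Lambda^2\le1+o(1)$. Without truncation, individual $i$ contributes the following factor to the expected product of the likelihood ratios at $\theta$ and $\theta'$:

$$
\big(1+w^2E[g_{i\theta}g_{i\theta'}]\big)^R\le\exp\Big(\frac{C\ln T}{I}\,e^{-c|M_i(\theta-\theta')|/h}\Big). \tag{3.9}
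$$

The inequality follows from Lemma 3.1(ii). Say that the pair $(\theta,\theta')$ *shares* $i$ if $|M_i(\theta-\theta')|\le h\ln T$. The product of (3.9) over the individuals that are not shared is at most $1+o(1)$.

In case (a), let $J$ be the set of shared individuals. For $l\in J$, bound one of the two truncated ratios by $h^{-x_l}$. This gives

$$
E[\tilde\Lambda_\theta\tilde\Lambda_{\theta'}]\le(1+o(1))\,h^{-\sum_{l\in J}x_l}.
$$

For $J\ne\emptyset$, the matrix $M_J$ has a minor of order $\operatorname{rk}(J)$ bounded away from zero. Once $\theta$ and the other $m-\operatorname{rk}(J)$ coordinates of $\theta'$ are fixed, the remaining coordinates lie in a set of diameter $O(h\ln T)$. The proportion of pairs sharing all of $J$ is therefore at most

$$
C(h\ln T/\rho)^{\operatorname{rk}(J)}=h^{s\operatorname{rk}(J)+o(1)} . \tag{3.10}
$$

By (3.7), the pairs with $J\neq\emptyset$ contribute $o(1)$ to $E\bar\Lambda^2$. The others contribute at most $1+o(1)$.

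In case (b), choose $\tau>0$ with $x_1<(s-\tau)m$. The pairs with $|\theta-\theta'|\le h^{1-\tau}$ have proportion at most $h^{(s-\tau)m+o(1)}$ and satisfy $E[\tilde\Lambda_\theta\tilde\Lambda_{\theta'}]\le h^{-x_1}$. They contribute $o(1)$.

For any other pair, let $f$ be the fraction of shared individuals. These satisfy $|M_i\zeta|\le h^\tau\ln T$ for a unit vector $\zeta$. The largest such fraction, $f_T$, tends to zero. Otherwise, along a subsequence, the vectors $\zeta$ would converge to some $(v',A')\ne0$, and weak convergence would give $\nu\{b:v'+A'b=0\}>0$, contrary to **A.2**. By (3.9),

$$
E[\tilde\Lambda_\theta\tilde\Lambda_{\theta'}]\le(1+o(1))\,T^{Cf}\le(1+o(1))\big(1+Cf\,T^{Cf_T}\ln T\big).
$$

Each $M_i$ contains an identity block of order $d$. The count leading to (3.10) thus bounds the average of $f$ over all pairs by $h^{sd+o(1)}$. Since $T^{Cf_T}\ln T=h^{o(1)}$, these pairs contribute at most $1+o(1)$.

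*Step 3: the local solution.* We have shown that $\bar\Lambda\to1$ in $L^2$. Consequently,

$$
P[\mathcal E^c]\le E|\bar\Lambda-1|+\max_{\theta\in\Gamma}\mathbb Q_\theta[\mathcal E^c]\to0 .
$$

Suppose that $\mathcal E$ and the event of Lemma 3.2(ii) both occur. Take $\theta$ as in (3.8), and put $\phi(t)=SLL(\theta+ht)/w$ for $|t|\le1$. Since $n\le T^2$, we have $h^2/w\to0$. Hence, for large $T$,

$$
|\nabla\phi(0)|\le2\eta,\qquad \nabla^2\phi(0)\preceq-c_0\,\mathrm{Id},\qquad |\nabla^3\phi|\le C_0,
$$

where $c_0$ and $C_0$ do not depend on $\eta$.

Let $r_0=\min(1,c_0/(2C_0))$ and choose $\eta<c_0r_0/8$. Then $\nabla^2\phi\preceq-\frac12c_0\,\mathrm{Id}$ for $|t|\le r_0$. On the sphere $|t|=r_0$,

$$
\phi(t)\le\phi(0)+2\eta r_0-\tfrac14c_0r_0^2<\phi(0).
$$

The maximizer of $\phi$ over this ball is therefore interior, and gives a point of $\mathcal M_T\cap\mathcal B_T$. $\square$

### 3.3. The threshold

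**Theorem 3.2 (First-order threshold).** *Assume that **A.0–A.4** hold. Then $\sup_{\theta\in\mathcal C_T}|\theta-\theta^*|\to0$ in probability if and only if*

$$
\kappa_T:=\frac{IR}{T^{1+d/2}\ln T}\to\infty .
$$

*The same equivalence holds for $\mathcal M_T$. If instead $\kappa_T\to\kappa<\infty$, then:*

*(i) for every interior point $\theta_0$ of $S$ with $\sqrt\kappa\,\nabla\ell(\theta_0)\in\operatorname{int}K(\theta_0)$, we have $\operatorname{dist}(\theta_0,\mathcal M_T)\to0$ in probability;*

*(ii) any compact subset of $\operatorname{int}S$ on which $\sqrt\kappa\,\nabla\ell(\theta)\notin K(\theta)$ w.h.p. contains no critical point;*

*(iii) if $\kappa=0$, then $\mathcal M_T$ converges in probability to all of $S$ in the Hausdorff distance.*

*Proof.* Note that $a=\kappa_T^{-1/2}$. On the event of Lemma 3.2(ii), the strong concavity of $F$ gives, for every $\theta\in\mathcal C_T$,

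$$
0\ge\langle\nabla SLL(\theta),\bar\theta_T-\theta\rangle\ge c|\theta-\bar\theta_T|^2-|\nabla(X+Y)(\theta)|\,|\theta-\bar\theta_T| .
$$

Therefore

$$
c|\theta-\bar\theta_T|\le|\nabla(X+Y)(\theta)|\le Ca . \tag{3.11}
$$

This proves that $\kappa_T\to\infty$ is sufficient.

Now let $\kappa_T\to\kappa<\infty$, so that $a^{-1}\nabla F\to\sqrt\kappa\,\nabla\ell$ uniformly. Statement (i) is Lemma 3.4 with $s=1$ and $\rho=1/\ln T$. At an interior critical point, $DX/w=-\sqrt\kappa\,\nabla\ell+o(1)$. Statement (ii) thus follows from the symmetry of $K$ and Lemma 3.3 with $S_T=S$ and $s=1$. For (iii), apply (i) to a finite, arbitrarily fine net of interior points.

Finally, if $\kappa_T\not\to\infty$, pass to a subsequence with a finite limit. Since $\nabla\ell(\theta^*)=0$, the condition in (i) holds on a neighbourhood of $\theta^*$. Along this subsequence, points of $\mathcal M_T$ therefore approach some $\theta_0\ne\theta^*$. This proves necessity. $\square$

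## 4. Second-order convergence

### 4.1. Uniqueness of the critical point

Above the first threshold, all critical points approach $\theta^*$. The error in the Hessian may still exceed the curvature of the true problem, and this produces a second threshold.

**Theorem 4.1 (Second-order threshold).** *Assume that **A.0–A.4** hold. Problem (2.2) has w.h.p. exactly one first-order critical point if and only if*

$$
\frac{IR}{T^{2+d/2}}\to\infty .
$$

*Proof.* The condition reads $n/T^2\to\infty$. Suppose first that it holds, and work on the event that $SLL=F+X+Y$. Cover $S$ by balls of radius $h$ whose centres $\theta_k\in S$ are $h$-separated. If the $k$-th ball contains a critical point $\theta$ with $|\theta-\bar\theta_T|\ge h$, the first inequality in (3.11) gives

$$
|D(X+Y)(\theta)|\ge ch^2\big(1+|\theta_k-\bar\theta_T|/h\big).
$$

By Lemma 3.2(iii) and Markov's inequality, this happens for some $k$ with probability at most

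$$
C(T^2/n)^{p/2}\sum_k\big(1+|\theta_k-\bar\theta_T|/h\big)^{-p}.
$$

The sum is bounded because $p>m$, so the probability tends to zero.

On the ball of radius $h$ around $\bar\theta_T$, Lemma 3.2(iii) shows that $\sup|\nabla^2(X+Y)|\to0$ in probability. Thus $SLL$ is w.h.p. strictly concave there, and has at most one critical point in $S$. A global solution provides one.

Conversely, suppose that $n\le CT^2$ along a subsequence. For a constant $\omega>0$, let $\mathbb Q$ be the law under which the draws are independent and $\gamma_{ir}$ has density

$$
\Big(1-\omega n^{-1/2}\big(k_i(\bar\theta_T,\gamma)-h^d\big)\Big)\varphi(\gamma).
$$

Its likelihood ratio has second moment at most $(1+C\omega^2h^d/n)^{IR}\le e^{C\omega^2}$. By the Cauchy–Schwarz inequality, every event $\mathcal E$ satisfies

$$
\mathbb Q[\mathcal E]^2\le e^{C\omega^2}P[\mathcal E]. \tag{4.1}
$$

The function $\mu(t)=\omega^{-1}\sqrt n\,E_{\mathbb Q}X(\bar\theta_T+ht)$ does not depend on $\omega$. By Lemma 3.1, it satisfies $\nabla\mu(0)=o(1)$ and $\nabla^2\mu(0)=W(\theta^*)+o(1)$, and its third derivatives are bounded for $|t|\le1$. Hence $\mu(t)\ge\mu(0)+c$ on some fixed sphere $|t|=r_0\le1$.

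Let $\mathcal B$ be the ball of radius $r_0h$ around $\bar\theta_T$. On it, $F$ varies by at most $Ch^2\le Cn^{-1/2}$. On the event that $SLL=F+X+Y$, every $\theta$ on the boundary of $\mathcal B$ therefore satisfies

$$
\sqrt n\big(SLL(\theta)-SLL(\bar\theta_T)\big)\ge c\,\omega-C-2\sqrt n\sup_{\mathcal B}|X-E_{\mathbb Q}X|-2\sqrt n\sup_{\mathcal B}|Y| .
$$

By (4.1) and Lemma 3.2, this event has $\mathbb Q$-probability tending to one, and the last term tends to zero in $\mathbb Q$-probability. For large $T$ the modified densities are at most $2\varphi$. The proof of Lemma 3.2(iii) then applies to $X-E_{\mathbb Q}X$ under $\mathbb Q$, with constants independent of $\omega$. We may thus fix $\omega$ so that the right-hand side is positive with $\mathbb Q$-probability at least $\frac34$ for large $T$.

With $\mathbb Q$-probability at least $\frac12$, $SLL$ then has a local minimizer inside $\mathcal B$ whose value is below the values on the boundary. This point is critical and is not a global solution, so $|\mathcal C_T|\ge2$. By (4.1), $P[|\mathcal C_T|\ge2]\ge\frac14e^{-C\omega^2}$ along the subsequence. $\square$

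### 4.2. Asymptotic shape of the solution set

Between the two thresholds, the local solutions fill a shrinking region, whose size and shape we now determine. Let $G=-\nabla^2\ell(\theta^*)$.

**Theorem 4.2.** *Assume that **A.0–A.4** hold and that $IR=T^{\alpha+d/2+o(1)}$ with $0\le\alpha<2$. Put $s=\min(1,2-\alpha)$.*

*(i) For every $\eta>0$, w.h.p. $|\mathcal M_T|\ge T^{sm/2-\eta}$.*

*(ii) If in addition $\kappa_T\to\infty$, then both $\sqrt{\kappa_T}\,(\mathcal C_T-\bar\theta_T)$ and $\sqrt{\kappa_T}\,(\mathcal M_T-\bar\theta_T)$ converge in probability, in the Hausdorff distance, to*

$$
\sqrt{2-\alpha}\;G^{-1}K(\theta^*).
$$

*Proof.* For (i), consider the ball around $\bar\theta_T$ of radius $\min(a,1)/\ln T=h^{1-s+o(1)}$. On it, $a^{-1}\nabla F\to0$ uniformly. For $0<s'<s$, it contains $h^{-m(s-s')+o(1)}$ disjoint balls of radius $h^{1-s'}$.

For each $T$, select the one least likely to meet $\mathcal M_T$, and apply Lemma 3.4 to this sequence with exponent $s'$ and $z=0$. It follows that the expected fraction of balls missing $\mathcal M_T$ tends to zero. Hence w.h.p. at least half of them meet it. Taking $s'$ small proves (i).

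For (ii), we have $\alpha\ge1$, $s=2-\alpha$, $a\to0$ and $a=h^{1-s+o(1)}$. Uniformly for bounded $x$,

$$
a^{-1}\nabla F(\bar\theta_T+ax)=-Gx+o(1). \tag{4.2}
$$

By (3.11), w.h.p. every critical point is interior and has the form $\bar\theta_T+ax$ with $|x|\le C$. At such a point, $Gx=DX/w+o(1)$. Lemma 3.3, applied to the ball of radius $Ca$ around $\bar\theta_T$, shows that w.h.p. all these $x$ lie in any given neighbourhood of $\sqrt s\,G^{-1}K(\theta^*)$.

Conversely, let $x$ be interior to that set. By (4.2), Lemma 3.4 applies to the ball of radius $a/\ln T$ around $\bar\theta_T+ax$, with $z=-Gx$. This ball thus meets $\mathcal M_T$ w.h.p. Taking a finite net of such points $x$ completes the proof. $\square$

## 5. Application to the choice of the sample size

### 5.1. Estimates of the simulation error

Let $\sigma_i^2$ be the variance of $L_i(A^{-1}(\gamma-v))$. Up to a normal quantile in the first expression, the error radius and bias estimate of [1, (5.3)–(5.4)] are

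$$
\epsilon=\frac1I\Big(\sum_i\frac{\sigma_i^2}{RP_i^2}\Big)^{1/2},\qquad B=-\frac1{2IR}\sum_i\frac{\sigma_i^2}{P_i^2}.
$$

By Lemma 3.1, $\sigma_i^2/P_i^2=h^{-d}(s_i+o(1))$. Hence $\epsilon$ has exact order $n^{-1/2}$ and $|B|$ has exact order $1/\lambda$, uniformly on $S$. Theorems 3.2 and 4.1 can therefore be restated in terms of $\epsilon$.

**Corollary 5.1.** *Assume that **A.0–A.4** hold. Then $\epsilon\to0$ and $B\to0$. All local solutions converge to $\theta^*$ in probability if and only if $\epsilon\sqrt{T\ln T}\to0$. The critical point is w.h.p. unique if and only if $\epsilon T\to0$.*

For global solutions, Theorem 3.1 converts these estimates into a bound on the parameters, as anticipated in [1]. For local solutions, no bound that depends only on $\epsilon$, $B$ and the modulus of concavity can tend to zero with $\epsilon$ and $B$. Indeed, in Theorem 3.2(iii) both vanish and the modulus is fixed, while the local solutions fill $S$. Checking the second-order sufficient conditions does not help, since every point of $\mathcal M_T$ satisfies them.

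### 5.2. Examples

In every situation, let the attribute vectors be the elements of $\{0,1\}^d$. Suppose that the vectors chosen by individual $i$ have average $\bar x_i\in[\frac14,\frac34]^d$. Then

$$
b_{ik}=\ln\frac{\bar x_{ik}}{1-\bar x_{ik}},\qquad H_i=\operatorname{diag}\big(\bar x_{ik}(1-\bar x_{ik})\big),
$$

so **A.1** holds. If the empirical distribution of the $\bar x_i$ tends to the uniform law on that cube, so does **A.2**(b). Take any $S$ satisfying **A.3**.

First let $I=\lceil T^{1/4}\rceil$ and $R=\lceil T^{(d+1)/2}\rceil$. Then $R$ is at least of order $I^4$, far beyond the classical requirement $R/\sqrt I\to\infty$. By Theorem 3.1, global solutions are w.h.p. within $o(I^{-1/2})$ of the exact maximum likelihood estimator. Yet $\kappa_T\to0$, so nondegenerate local solutions become dense in $S$.

Next let $I=\lceil T^{3/2}\rceil$ and $R=\lceil T^{d/2+1/4}\rceil$, so that there are many more individuals than choices per individual. Theorem 4.2 applies with $\alpha=\frac74$. All local solutions converge, but their set has diameter of order $I^{-1/4}\sqrt{\ln I}$, much larger than the statistical scale $I^{-1/2}$.

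Finally, the subset constraints in (3.3) cannot be dropped when $I$ is fixed. For $d=1$ and two individuals with distinct limits, the ranks are $1$, $1$ and $2$. The set $K(\theta)$ is then a parallelogram, strictly smaller than the ellipse given by the total covariance.

## 6. Conclusion

The extension from global to local solutions in [1] holds for each fixed model, but it can require many more draws. For normal mixed logit with repeated choices, under **A.0–A.4**, we have found the exact growth conditions on $IR$ for all local solutions to converge and for the critical point to be unique. We have also located the spurious solutions with explicit constants.

The analysis has several limits. Our statements hold in probability, not almost surely. When $I\to\infty$, the boundedness of the $b_i$ excludes populations whose tastes are exactly normal. At the first threshold, we do not classify boundary points of $S$, or points where $\sqrt\kappa\,\nabla\ell$ lies on the boundary of $K$. That threshold also follows from **A.4** once $I\ge cT$, so only the results of Section 4 are restrictive for such populations. Finally, we prove that spurious solutions exist, not that a given algorithm stops at one. Determining which of them an ascent method reaches is a natural next step.
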